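# Zero, Linear, or Nonlinear? A Short Proof of Selection Consistency for the LAND

Claude

*Autonomous unpublished manuscript*

The LAND estimator of Zhang, Cheng, and Liu (2011) classifies each effect in an additive model as zero, linear, or nonlinear. Their main theorem states that, under a tensor product design, the classification is correct with probability tending to one. Its proof rests on the spectrum of a kernel matrix and on convergence rates from empirical process theory. We give a short elementary proof that uses neither: after one first-moment bound on the noise, the fit is compared with four explicit competitors. The argument allows weaker penalties, nonperiodic functions, and any error distribution with finite variance. We also make explicit an upper bound on the penalties, which is absent from the printed statement, cannot be omitted, and holds under the original tuning. As a complement, we reprove the convergence rate and establish the conjectured selection consistency for random designs.

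KEY WORDS: Adaptive penalty; Additive model; Partially linear model; Smoothing spline ANOVA; Structure selection.

## 1. INTRODUCTION

A partially linear model describes some covariates by a single slope and others by a smooth curve. To use one, the analyst must decide which description each covariate needs, and whether the covariate is needed at all. Zhang, Cheng, and Liu (2011), hereafter ZCL, proposed making these decisions through one convex program, the linear and nonlinear discoverer (LAND). Their central result, theorem 2, is that the LAND recovers the true structure under a tensor product design.

Their proof descends from the analysis of the COSSO by Lin and Zhang (2006, sec. 4), which Storlie et al. (2011) extended to adaptive weights. Bach (2008) obtained support recovery for adaptive multiple kernel learning under conditions on covariance operators. For other estimators, built on finite spline bases, structure selection was studied by Huang, Wei, and Ma (2012), Lian, Liang, and Ruppert (2015), and Li, Wang, and Nettleton (2018). For the LAND itself, the only proof we know is the one in the supplement of ZCL.

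That proof introduces auxiliary scale parameters, applies the representer theorem, diagonalizes the Gram matrices, and invokes the decay of their eigenvalues. It then computes moments of Gaussian quadratic forms. The linear term is not an eigenvector, so it appears in every spectral coordinate. Controlling it requires a rate for the estimated slopes, obtained by adapting an argument based on metric entropy and Sobolev interpolation.

All of these steps can be avoided. Suppose the true effect is linear and the fit contains a curve. Replace the curve by its least squares line. By the Pythagorean theorem, the fitted values move no farther from the truth. The curvature penalty disappears, while the slope penalty and the noise term change by at most a small multiple of the curvature removed. The criterion therefore decreases, so the fit could not have contained a curve. This reasoning needs no information on the accuracy of the slope. The other kinds of misclassification are excluded just as directly.

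Section 2 fixes the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendix 1 contains the whole proof of the main theorem and cites no other result. Appendixes 2–4 treat the choice of weights and random designs.

## 2. METHODOLOGY

### 2.1 Model Setup

We observe
$$y_i=g_0(\mathbf x_i)+\epsilon_i,\qquad \mathbf x_i\in[0,1]^d,\quad i=1,\dots,n,$$
with $d$ and $g_0$ fixed. Put $k(t)=t-\tfrac12$ and $J(f)=\|f''\|_2$. Let $\mathcal S$ be either the space
$$\Big\{f:\ f,f'\text{ absolutely continuous},\ f''\in L_2[0,1],\ \int_0^1f=\int_0^1f'=0\Big\}$$
or its periodic subspace, on which also $f'(0)=f'(1)$. ZCL use the periodic space for selection, and our proofs cover both. If $f\in\mathcal S$, then $f$ and $f'$ each vanish somewhere, so
$$\|f\|_\infty\le\|f'\|_2\le\|f'\|_\infty\le J(f).\tag{2.1}$$

The model space $\mathcal H$ consists of the functions
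$$g(\mathbf x)=b+\sum_{j=1}^d\{\beta_jk(x_j)+f_j(x_j)\},\qquad f_j\in\mathcal S.\tag{2.2}$$
This representation is unique. We assume $g_0\in\mathcal H$ and denote its components by $\beta_j^0,f_j^0$. The null, linear, and nonlinear index sets are
$$I_O=\{j:\beta_j^0=0,\ f_j^0=0\},\qquad I_L=\{j:\beta_j^0\ne0,\ f_j^0=0\},\qquad I_N=\{j:f_j^0\ne0\}.$$

### 2.2 The LAND Criterion

Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, evaluating functions at the design points. The LAND estimator $\hat g$ is any minimizer over $\mathcal H$ of
$$\|y-g\|_n^2+\operatorname{pen}(g),\qquad \operatorname{pen}(g)=\sum_{j=1}^d\{a_j|\beta_j|+c_jJ(f_j)\},\tag{2.3}$$
where $a_j=\lambda_1w_{0j}$ and $c_j=\lambda_2w_{1j}$. These coefficients lie in $(0,\infty]$ and may depend on the data in any way. We set $\infty\cdot0=0$, so that an infinite coefficient forces its term to vanish. The components $\hat\beta_j,\hat f_j$ define $\hat I_O,\hat I_L,\hat I_N$ as above. We call the LAND *selection consistent* if
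$$P(\hat I_O=I_O,\ \hat I_L=I_L,\ \hat I_N=I_N)\to1.$$

By the *standard tuning* we mean that of ZCL:
$$w_{0j}=|\tilde\beta_j|^{-\alpha},\qquad w_{1j}=\|\tilde f_j\|_2^{-\gamma},\qquad \lambda,\lambda_1,\lambda_2\asymp n^{-4/5}.$$
Here $\alpha,\gamma>0$, and the initial estimator $\tilde g$ minimizes $\|y-g\|_n^2+\lambda\sum_jJ(f_j)^2$ over $\mathcal H$.

## 3. THEORETICAL PROPERTIES

Limits of random quantities are in probability. We use one condition on the errors and two alternative conditions on the design.

(E) Given the design, the $\epsilon_i$ are independent with mean zero and variance $\sigma^2<\infty$.

(T) The design is the grid $\prod_{j=1}^d\{1/m_j,2/m_j,\dots,1\}$, with $n=\prod_jm_j$ and $\min_jm_j\to\infty$.

(R) The $\mathbf x_i$ are iid, with a density bounded below on $[0,1]^d$ by some $p_0>0$.

### 3.1 Selection Consistency

**Theorem 1.** *Assume (E) and (T). The LAND is selection consistent provided that*

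*(a) $\sqrt n\,a_j\to\infty$ for $j\in I_O$, and $\sqrt n\,c_j\to\infty$ for $j\notin I_N$;*

*(b) $a_j/\min(1,c_j)\to0$ for $j\in I_L$, and $c_j\to0$ for $j\in I_N$.*

*Remark 1.* Theorem 2 of ZCL assumes (T), Gaussian errors, periodic components, and
$$n^{1/5}a_j\to\infty\quad(j\notin I_L),\qquad n^{3/20}c_j^2\to\infty\quad(j\notin I_N).\tag{3.1}$$
Condition (3.1) implies (a). Their statement displays no upper bound on the penalties, but one must be understood: the choice $a_j=c_j=n$ satisfies (3.1) and gives a constant fit with probability tending to one. Their proof draws on the tuning for this purpose, at (8.36) and after (8.40) of their supplement. The next result shows that (b) is automatic under that tuning, and is close to necessary under any other.

**Proposition 1.** *Assume (E), (T), and (a).*

*(i) The standard tuning satisfies (b). In particular, with this tuning, (3.1) alone implies selection consistency.*

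*(ii) For any tuning under which the LAND is selection consistent, the quantities in (b) are $O_P(1)$.*

*Remark 2.* Theorem 1 lowers the thresholds $n^{-1/5}$ and $n^{-3/40}$ in (3.1) to $n^{-1/2}$, the threshold found by Lin and Zhang (2006) for the COSSO. It also leaves $a_j$ unrestricted for $j\in I_N$. This matters because, under the standard tuning, (3.1) fails whenever some covariate has both $\beta_j^0\ne0$ and $f_j^0\ne0$.

### 3.2 Convergence Rate and Random Designs

The lemmas used to check the weights in Proposition 1 also give the following result.

**Theorem 2.** *Assume (E), (R), and the standard tuning.*

*(i) We have $\|\hat g-g_0\|_n=O_P(n^{-2/5})$. If $g_0$ is constant and $\gamma\ge3/2$, then $\|\hat g-g_0\|_n=O_P(n^{-1/2})$.*

*(ii) The LAND is selection consistent if $n^{2/5}a_j\to\infty$ for $j\in I_O$ and $n^{2/5}c_j\to\infty$ for $j\notin I_N$. These conditions hold under (3.1), and also whenever $\alpha,\gamma>2$.*

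*Remark 3.* Part (i) recovers theorem 1 of ZCL, whose proof uses the density condition through their lemma A.1. Part (ii) confirms the conjecture in their remark 5 for designs satisfying (R). It covers their recommended choice $\alpha=\gamma=4$.

## 4. DISCUSSION

On a tensor product design, the structure of the LAND fit can be determined without knowing how accurate the fit is. The noise enters through one random variable per covariate, of order $n^{-1/2}$, and the rest of the argument is deterministic. This is why data-dependent weights, nonperiodic functions, and non-Gaussian errors add no work.

Our results concern fixed $d$ and fixed $g_0$. They do not address whether cross-validation chooses penalties in the required range. For random designs, we do not claim that the threshold $n^{-2/5}$ is the smallest possible.

## APPENDIXES

*Some Notation.* We write $\operatorname{cov}(u,v)=n^{-1}\sum_i(u_i-\bar u)(v_i-\bar v)$ and $\operatorname{var}(u)=\operatorname{cov}(u,u)$ for empirical moments. For $g$ as in (2.2), put $J(g)=\sum_jJ(f_j)$.

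### Appendix 1. Proof of Theorem 1

We borrow three familiar devices. Separating the covariates by orthogonality follows Lin and Zhang (2006). The noise bound uses the integration by parts behind Koksma's inequality (Kuipers and Niederreiter 1974). Comparing a fit with a sparser competitor is standard in parametric selection, as in Fan and Li (2001).

**Step 1: One covariate at a time.** Under (T), functions of different coordinates have empirical covariance zero. Minimizing (2.3) over $b$ turns the loss into $\operatorname{var}(y-g)$, so the criterion separates over $j$. Fix $j$, drop it from the notation, and evaluate univariate functions at the $j$th coordinate $x$. Then $(\hat\beta,\hat f)$ minimizes
$$Q(\beta,f)=\operatorname{var}\{(\beta-\beta^0)k+f-f^0\}-2\operatorname{cov}(\epsilon,\beta k+f)+a|\beta|+cJ(f).$$
For $m\ge2$ we have $\operatorname{var}(k)=(1-m^{-2})/12\ge1/16$.

**Step 2: The noise.** Every continuously differentiable $h$ satisfies $h(x)=h(0)+\int_0^1h'(s)1\{x>s\}\,ds$. Therefore
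$$|\operatorname{cov}(\epsilon,h)|\le Z\|h'\|_\infty,\qquad Z=\int_0^1\big|\operatorname{cov}(\epsilon,1\{x>s\})\big|\,ds.\tag{A.1}$$
The covariance inside the integral has mean zero and variance at most $\sigma^2/n$. Hence $EZ\le\sigma/\sqrt n$.

**Step 3: The comparisons.**

*Null covariate.* Suppose that $\min(a,c)>2Z$. By (A.1) and (2.1),
$$0\ge Q(\hat\beta,\hat f)-Q(0,0)\ge(a-2Z)|\hat\beta|+(c-2Z)J(\hat f).$$
Thus $\hat\beta=0$ and $\hat f=0$.

*Linear covariate.* Suppose that $a+4Z<\min(c,|\beta^0|/16)$. Write $\hat f=tk+r$ with $\operatorname{cov}(k,r)=0$. A variance is half the mean squared difference over pairs of observations, so
$$t^2\operatorname{var}(k)\le\operatorname{var}(\hat f)\le\|\hat f'\|_\infty^2\operatorname{var}(k).$$
Hence $|t|\le J(\hat f)$ and $\|r'\|_\infty\le2J(\hat f)$. Since $f^0=0$ and $\operatorname{cov}(k,r)=0$,
$$\begin{aligned}0&\ge Q(\hat\beta,\hat f)-Q(\hat\beta+t,0)\\&\ge\operatorname{var}(r)-2\operatorname{cov}(\epsilon,r)-a|t|+cJ(\hat f)\ \ge\ (c-a-4Z)J(\hat f).\end{aligned}$$
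Thus $\hat f=0$. Moreover $\hat\beta\ne0$, because
$$Q(0,0)-Q(\beta^0,0)\ge|\beta^0|\,(|\beta^0|/16-2Z-a)>0.$$

*Nonlinear covariate.* Since $(f^0)''\ne0$, we can fix a smooth $\psi$, compactly supported in $(0,1)$, with $\|\psi^{(4)}\|_\infty\le1$ and $\delta=\int(f^0)''\psi>0$. Extend $\psi$ by zero and take its second difference
$$\phi(x)=m^2\{\psi(x+1/m)-2\psi(x)+\psi(x-1/m)\}.$$
For large $m$, $\phi$ has compact support in $(0,1)$ and integral zero, so $\phi\in\mathcal S$. Also $J(\phi)\le\|\psi^{(4)}\|_\infty\le1$. Summation by parts gives $\langle\phi,1\rangle_n=\langle\phi,k\rangle_n=0$. As $\phi\to\psi''$ uniformly, $\operatorname{cov}(f^0,\phi)\to\int f^0\psi''=\delta$, so this covariance eventually exceeds $\delta/2$.

Suppose that $c+2Z<\delta$. For small $s>0$,
$$Q(\hat\beta,s\phi)-Q(\hat\beta,0)\le s^2\operatorname{var}(\phi)-s(\delta-2Z-c)<0.$$
Thus $\hat f\ne0$.

By (a), (b), and $Z=O_P(n^{-1/2})$, the inequality supposed in each case holds with probability tending to one. A union bound over the $d$ covariates finishes the proof. $\square$

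### Appendix 2. Lemmas for the Initial Estimator

These lemmas serve only Proposition 1 and Theorem 2. The first uses the split into low and high frequencies known from local complexity bounds for kernel classes (Mendelson 2002). The second uses a Hilbert–Schmidt bound on an empirical covariance, a device also used by Bach (2008).

**Lemma A.1.** *Assume (E). For each integer $K\ge1$, there are random variables $A,B\ge0$ with $EA^2\le3d\sigma^2K/n$ and $EB^2\le d\sigma^2/(nK^3)$ such that*
$$|\langle\epsilon,u\rangle_n|\le A\|u\|_n+BJ(u)\qquad\text{for all }u\in\mathcal H.$$

*Proof.* Let $e_{jl}(\mathbf x)=\sqrt2\sin(\pi lx_j)/(\pi l)^2$ for $l\ge1$. Expand the second derivatives of the components of $u$ in the sine basis and integrate twice. This writes $u$ as an affine function plus $\sum\theta_{jl}e_{jl}$, with $\sum\theta_{jl}^2\le J(u)^2$.

Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the span of the affine functions and the $e_{jl}$ with $l\le K$. Its rank is at most $3dK$, and
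$$\langle\epsilon,u\rangle_n=\langle\Pi\epsilon,u\rangle_n+\sum_j\sum_{l>K}\theta_{jl}\langle\epsilon,(I-\Pi)e_{jl}\rangle_n.$$
Apply the Cauchy–Schwarz inequality with $A=\|\Pi\epsilon\|_n$ and $B^2=\sum_j\sum_{l>K}\langle\epsilon,(I-\Pi)e_{jl}\rangle_n^2$. Given the design, $EA^2=\sigma^2\operatorname{rank}(\Pi)/n$ and $EB^2\le(d\sigma^2/n)\sum_{l>K}2(\pi l)^{-4}$. These give the stated bounds. $\square$

**Lemma A.2.** *Let $u\in\mathcal H$ be random, with components $b,\beta_j,f_j$. Suppose that $\|u\|_n=O_P(n^{-2/5})$ and $J(u)=O_P(1)$. Then $|\beta_j|+\|f_j\|_2$ is $o_P(1)$ under (T) and $O_P(n^{-1/5})$ under (R).*

*Proof.* Put $h_j=\beta_jk+f_j$ and $N^2=b^2+\sum_j\|h_j'\|_2^2$. Since $\|h_j'\|_2^2=\beta_j^2+\|f_j'\|_2^2$, it suffices by (2.1) to bound $N$.

Expanding each $h_j'$ in the sine basis gives $u=\sum_\nu\theta_\nu v_\nu$ with $\sum\theta_\nu^2=N^2$. Here the $v_\nu$ are the constant $1$ and the functions $\sqrt2\cos(\pi lx_j)/(\pi l)$, so $\sum\|v_\nu\|_\infty^2<\infty$. Let $\mu$ be the covariate distribution under (R). Under (T), let $\mu$ be Lebesgue measure and set $p_0=1$. Define
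$$D^2=\sum_{\nu,\nu'}\Big(\langle v_\nu,v_{\nu'}\rangle_n-\int v_\nu v_{\nu'}\,d\mu\Big)^2.$$
Under (T), each summand is a squared Riemann sum error, and $D\to0$ by dominated convergence. Under (R), $ED^2=O(1/n)$. By the Cauchy–Schwarz inequality,
$$p_0\|u\|_2^2\le\int u^2\,d\mu\le\|u\|_n^2+DN^2.$$

We use the classical interpolation inequality $\|h'\|_2^2\le C\|h\|_2(\|h\|_2+\|h''\|_2)$, valid on the second-order Sobolev space of $[0,1]$ with an absolute constant $C\ge1$ (Adams and Fournier 2003, chap. 5). As $\|u\|_2^2=b^2+\sum_j\|h_j\|_2^2$, it gives
$$N^2\le C\|u\|_2\{\|u\|_2+J(u)\}.$$
With probability tending to one, $CD\le p_0/2$, and then $\tfrac12p_0\|u\|_2^2\le\|u\|_n^2+CDJ(u)\|u\|_2$. Hence $\|u\|_2$, and with it $N^2$, is $O_P(n^{-2/5}+D)$. $\square$

**Lemma A.3.** *Assume (E) and $\lambda\asymp n^{-4/5}$. Then $|\tilde\beta_j-\beta_j^0|+\|\tilde f_j-f_j^0\|_2$ is $o_P(1)$ under (T) and $O_P(n^{-1/5})$ under (R).*

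*Proof.* Put $u=\tilde g-g_0$. Take $K=\lceil n^{1/5}\rceil$ in Lemma A.1, so that $A^2$ and $B$ are $O_P(\lambda)$. Comparing $\tilde g$ with $g_0$ gives
$$\|u\|_n^2+\lambda\sum_jJ(\tilde f_j)^2\le2A\|u\|_n+2B\{J(\tilde g)+J(g_0)\}+\lambda\sum_jJ(f_j^0)^2.$$
Completing the squares,
$$(\|u\|_n-A)^2+\lambda\sum_j\{J(\tilde f_j)-B/\lambda\}^2\le A^2+\lambda\sum_j\{J(f_j^0)+B/\lambda\}^2=O_P(\lambda).$$
Thus $u$ satisfies the hypotheses of Lemma A.2. $\square$

### Appendix 3. Proof of Proposition 1

(i) By Lemma A.3, the weights attached to nonzero terms of $g_0$ are $O_P(1)$. Thus $a_j=O_P(n^{-4/5})$ for $j\in I_L$, and $c_j=O_P(n^{-4/5})$ for $j\in I_N$. Together with (a), this gives (b).

(ii) Consider a nonzero term of $\hat g$. Set $(\rho,v)=(a_j,\operatorname{sign}(\hat\beta_j)k(x_j))$ for a linear term, and $(\rho,v)=(c_j,\hat f_j(x_j)/J(\hat f_j))$ for a nonlinear one. Differentiating (2.3) along $\hat g+sv$ at $s=0$ gives
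$$\rho=2\langle y-\hat g,v\rangle_n,\qquad\text{where }\|v\|_n\le1\text{ and }J(v)\le1.\tag{A.2}$$
Hence $\rho\le2\|y-\hat g\|_n\le2\|y\|_n=O_P(1)$. Selection consistency therefore forces $a_j=O_P(1)$ on $I_L$ and $c_j=O_P(1)$ on $I_N$.

It remains to bound $a/c$ for a linear covariate, in the notation of Appendix 1. Let $\chi\in\mathcal S$ be the multiple of $\sin2\pi x$ with $\operatorname{cov}(k,\chi-k)=0$. Because $\int_0^1k(x)\sin2\pi x\,dx\ne0$, it exists for large $m$ and $J(\chi)=O(1)$. When $\hat\beta\ne0$ and $\hat f=0$, the right derivative of $Q((1-s)\hat\beta,s\hat\beta\chi)$ at $s=0$ is nonnegative:
$$-2\hat\beta\operatorname{cov}(\epsilon,\chi-k)+|\hat\beta|\{cJ(\chi)-a\}\ge0.$$
By (A.1), $a\le cJ(\chi)+2Z\{1+J(\chi)\}$. Since $Z/c\to0$ by (a), we obtain $a/c=O_P(1)$. $\square$

### Appendix 4. Proof of Theorem 2

(i) Put $u=\hat g-g_0$ and $c_*=\min_jc_j$. Lemma A.3 gives $\operatorname{pen}(g_0)=O_P(n^{-4/5})$ and $1/c_*=O_P(n^{4/5})$. Take $K=M\lceil n^{1/5}\rceil$ in Lemma A.1, so that $E\{(n^{4/5}B)^2\}\le d\sigma^2/M^3$. Given $\eta>0$, we can fix an integer $M$ such that $4B\le c_*$ with probability at least $1-\eta$ for all large $n$.

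On this event, $2BJ(u)\le\frac12\{\operatorname{pen}(\hat g)+\operatorname{pen}(g_0)\}$. Comparing $\hat g$ with $g_0$ gives the usual basic inequality (van de Geer 2000),
$$\|u\|_n^2+\operatorname{pen}(\hat g)\le2\langle\epsilon,u\rangle_n+\operatorname{pen}(g_0),$$
and therefore
$$(\|u\|_n-A)^2+\tfrac12\operatorname{pen}(\hat g)\le A^2+\tfrac32\operatorname{pen}(g_0).\tag{A.3}$$
The right side is $O_P(n^{-4/5})$. Since $\eta$ is arbitrary and $c_*J(\hat g)\le\operatorname{pen}(\hat g)$, we conclude that $\|u\|_n=O_P(n^{-2/5})$ and $J(u)=O_P(1)$.

If $g_0$ is constant and $\gamma\ge3/2$, then $\operatorname{pen}(g_0)=0$, and Lemma A.3 gives $1/c_*=O_P(n^{(4-\gamma)/5})=O_P(n^{1/2})$. The same argument now works with $K=M$, and (A.3) yields $\|u\|_n\le2A=O_P(n^{-1/2})$.

(ii) By the proof of (i), Lemma A.2 applies to $u$. Hence every nonzero term of $g_0$ is retained with probability tending to one. Conversely, by (A.2) and Lemma A.1 with $K=\lceil n^{1/5}\rceil$, the penalty coefficient of every retained term satisfies
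$$\rho=2\langle\epsilon-u,v\rangle_n\le2(A+B+\|u\|_n)=O_P(n^{-2/5}).$$
A term with $n^{2/5}\rho\to\infty$ is therefore removed with probability tending to one. This proves selection consistency.

Condition (3.1) clearly implies the hypotheses of (ii). Finally, Lemma A.3 gives $1/a_j=O_P(n^{(4-\alpha)/5})$ for $j\in I_O$ and $1/c_j=O_P(n^{(4-\gamma)/5})$ for $j\notin I_N$. Both are $o_P(n^{2/5})$ when $\alpha,\gamma>2$. $\square$

## REFERENCES

Adams, R. A., and Fournier, J. J. F. (2003), *Sobolev Spaces* (2nd ed.), Amsterdam: Academic Press.

Bach, F. R. (2008), "Consistency of the Group Lasso and Multiple Kernel Learning," *Journal of Machine Learning Research*, 9, 1179–1225.

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Huang, J., Wei, F., and Ma, S. (2012), "Semiparametric Regression Pursuit," *Statistica Sinica*, 22, 1403–1426.

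Kuipers, L., and Niederreiter, H. (1974), *Uniform Distribution of Sequences*, New York: Wiley.

Li, X., Wang, L., and Nettleton, D. (2018), "Sparse Model Identification and Learning for Ultra-High-Dimensional Additive Partially Linear Models," arXiv:1811.00488.

Lian, H., Liang, H., and Ruppert, D. (2015), "Separation of Covariates Into Nonparametric and Parametric Parts in High-Dimensional Partially Linear Additive Models," *Statistica Sinica*, 25, 591–607.

Lin, Y., and Zhang, H. H. (2006), "Component Selection and Smoothing in Multivariate Nonparametric Regression," *The Annals of Statistics*, 34, 2272–2297.

Mendelson, S. (2002), "Geometric Parameters of Kernel Machines," in *Computational Learning Theory (COLT 2002)*, Berlin: Springer, pp. 29–43.

Storlie, C. B., Bondell, H. D., Reich, B. J., and Zhang, H. H. (2011), "Surface Estimation, Variable Selection, and the Nonparametric Oracle Property," *Statistica Sinica*, 21, 679–705.

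van de Geer, S. (2000), *Empirical Processes in M-Estimation*, Cambridge: Cambridge University Press.

Zhang, H. H., Cheng, G., and Liu, Y. (2011), "Linear or Nonlinear? Automatic Structure Discovery for Partially Linear Models," *Journal of the American Statistical Association*, 106, 1099–1112, with online supplement.
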